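# On the Convergence Rates to Equilibrium for Degenerate Diffusions with a Large Divergence Free Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franke, Hwang, Pai and Sheu found the limit of the spectral gap of Brownian motion on a compact manifold under a growing divergence free drift. We allow arbitrary smooth noise, however degenerate, on a compact manifold or on a noncompact one with suitable cutoff functions. We show that the $L^2$ decay rate converges, outside a set of amplitudes of finite logarithmic measure, to the minimum of their expression and a threshold $\Sigma$. For decay rates below $\Sigma$ we determine the asymptotics of the whole spectrum, with multiplicities and spectral projections. On a compact manifold, a bracket condition weaker than the parabolic Hörmander condition gives $\Sigma=\infty$, and then no amplitudes are excluded.

## 1. Introduction

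Let $X^{(c)}$ be a diffusion on a manifold $M$ without boundary, with generator

$$L^{(c)}=-\frac12\sum_{j=1}^q\sigma_j^*\sigma_j+cb. \tag{1.1}$$

Here $b,\sigma_1,\dots,\sigma_q$ are smooth real vector fields, acting as derivations, and $c>0$ is large. Adjoints are taken in $L^2=L^2(m)$, where $m$ is a probability measure with a smooth positive density. Two assumptions are in force throughout.

**(A1)** $b$ is divergence free: $\int bf\,dm=0$ for all $f\in C_c^\infty$.

**(A2)** There are $\chi_k\in C_c^\infty$ with $0\le\chi_k\le1$, equal to $1$ on any given compact set for large $k$, such that $b\chi_k$ and $\sigma_j\chi_k$ are uniformly bounded.

Condition (A2) is automatic when $M$ is compact. It holds on $\mathbf R^d$ for fields of at most linear growth. It implies that the flow $\phi_t$ of $b$ is complete.

Functions are complex valued. Put

$$\mathcal E(f,g)=\frac12\sum_j\langle\sigma_jf,\sigma_jg\rangle,\qquad \mathcal E(f)=\mathcal E(f,f),\qquad \|f\|_1^2=\|f\|^2+\mathcal E(f).$$

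Let $H^1=\{f\in L^2:\sigma_jf\in L^2\text{ for all }j\}$, so that only derivatives along the noise are required. Let $H^{-1}$ be the space of distributions $h$ with

$$\|h\|_{-1}=\sup\{|\langle h,g\rangle|:g\in C_c^\infty,\ \|g\|_1\le1\}<\infty .$$

We write $T_t^{(c)}$ for the semigroup of finite energy solutions of $\partial_tu=L^{(c)}u$, constructed in Section 2. For compact $M$ it is the transition semigroup of $X^{(c)}$. Let $\|\cdot\|_0$ be the operator norm on the space $L_0^2$ of functions of mean zero. The rate of convergence to equilibrium is

$$\rho(c)=-\lim_{t\to\infty}\frac1t\log\|T_t^{(c)}\|_0 .$$

The spectral gap is the infimum of $-\operatorname{Re}z$ over the spectrum of $L^{(c)}$ in $L^2_0$. It is at least $\rho(c)$.

For $\mu\in\mathbf R$ let $H^1_\mu=\{\psi\in H^1:b\psi=i\mu\psi\}$. With the convention $\inf\emptyset=\infty$, set

$$\rho_*=\inf\{\mathcal E(\psi):\ \psi\in H^1_\mu\cap L^2_0\text{ for some }\mu,\ \|\psi\|=1\}. \tag{1.2}$$

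For Brownian motion on a compact manifold, Franke, Hwang, Pai and Sheu proved that $\rho(c)\to\rho_*$. They also showed that $L^{(c)}$ has spectrum near $-\rho_\mu+ic\mu$, where $\rho_\mu$ is the infimum (1.2) for a fixed $\mu$. The torus case was presented in Sheu's 2007 Beijing lecture.

That argument uses the compactness of $H^1\subset L^2$. For degenerate noise this compactness can fail, and so can the formula (Examples 1 and 2). A second quantity is needed.

Call $(f_n)$ an *approximate eigensequence* if it is bounded in $H^1$ and

$$\|(b-i\omega_n)f_n\|_{-1}\to0$$

for some real numbers $\omega_n$, which may be unbounded. Define

$$\Sigma=\inf\Big\{\liminf_n\mathcal E(f_n):\ (f_n)\text{ an approximate eigensequence},\ \|f_n\|=1,\ f_n\rightharpoonup0\Big\},$$

$$\rho_\infty=\min(\rho_*,\Sigma). \tag{1.3}$$

**Theorem 1.1.** Assume (A1) and (A2), and let $c\to\infty$.

(a) For every $t>0$, $\|T_t^{(c)}\|_0\to e^{-\rho_\infty t}$. For every $0\le\rho<\rho_\infty$,

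$$\sup_{t\ge0}e^{\rho t}\|T_t^{(c)}\|_0\to1 .$$

(b) $\liminf\rho(c)=\rho_\infty$. If $\rho_\infty<\infty$, then

$$\int_0^\infty\big(\rho(c)-\rho_\infty\big)_+\,\frac{dc}{c}\le\rho_\infty . \tag{1.4}$$

In all cases there is a set $Z\subset[1,\infty)$ with $\int_Zdc/c<\infty$ such that $\rho(c)\to\rho_\infty$ outside $Z$.

(c) If $\rho_*<\Sigma$ or $\Sigma=\infty$, then $\rho(c)$ and the spectral gap both converge to $\rho_*$, with no exceptional set.

If $H^1\subset L^2$ is compact, then $\Sigma=\infty$. So (c) contains the theorem of Franke, Hwang, Pai and Sheu.

Part (c) follows from a complete description of the spectrum to the right of $-\Sigma$. Define

$$V_{\lambda,\mu}=\{\psi\in H^1_\mu:\ \mathcal E(\psi,g)=\lambda\langle\psi,g\rangle\text{ for all }g\in H^1_\mu\}.$$

Let $\Pi_{\lambda,\mu}$ be the orthogonal projection onto this space. Let $\mathcal S_R$ be the set of pairs $(\lambda,\mu)$ with $\lambda\le R$ and $V_{\lambda,\mu}\ne\{0\}$.

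**Theorem 1.2.** Assume (A1) and (A2), and let $0<R<\Sigma$. Then $\sum_{\mathcal S_R}\dim V_{\lambda,\mu}<\infty$. Suppose that no pair in $\mathcal S_R$ has $\lambda=R$. For each small $r>0$, the following hold for large $c$.

(a) The spectrum of $L^{(c)}$ in $\{\operatorname{Re}z\ge-R\}$ lies in the discs

$$|z-(-\lambda+ic\mu)|<r,\qquad(\lambda,\mu)\in\mathcal S_R .$$

In each disc it consists of exactly $\dim V_{\lambda,\mu}$ eigenvalues, counted with algebraic multiplicity.

(b) The Riesz projections $\Pi^{(c)}_{\lambda,\mu}$ of these discs satisfy, as $c\to\infty$,

$$\|\Pi^{(c)}_{\lambda,\mu}-\Pi_{\lambda,\mu}\|\to0,\qquad\|(L^{(c)}+\lambda-ic\mu)\Pi^{(c)}_{\lambda,\mu}\|\to0 .$$

(c) For all $t\ge0$, $\ \big\|T_t^{(c)}\big(I-\sum_{\mathcal S_R}\Pi^{(c)}_{\lambda,\mu}\big)\big\|\le5e^{-Rt}$.

The third theorem removes the threshold under a geometric condition.

**(H)** The Lie algebra generated by the transported fields $(\phi_t)_*\sigma_j$, for $t\in\mathbf R$ and $1\le j\le q$, spans the tangent space at every point.

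**Theorem 1.3.** Let $M$ be compact, and assume (A1) and (H). Then $\Sigma=\infty$. Hence

$$\lim_{c\to\infty}\rho(c)=\rho_*,$$

and Theorem 1.2 applies with arbitrarily large $R$.

The parabolic Hörmander condition at a point asks that the Lie algebra generated by the fields $\operatorname{ad}_b^k\sigma_j$, $k\ge0$, span the tangent space there. For (H), it is enough that this hold at one point of each orbit of $b$. In particular, the noise may vanish on an open set.

### Related works

- Franke, B., Hwang, C.-R., Pai, H.-M. and Sheu, S.-J. (2010), The behavior of the spectral gap under growing drift, Trans. Amer. Math. Soc. **362**, 1325–1350.
- Berestycki, H., Hamel, F. and Nadirashvili, N. (2005), Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, Commun. Math. Phys. **253**, 451–480.
- Constantin, P., Kiselev, A., Ryzhik, L. and Zlatoš, A. (2008), Diffusion and mixing in fluid flow, Ann. of Math. **168**, 643–674.
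- Wei, D. (2018), Diffusion and mixing in fluid flow via the resolvent estimate, arXiv:1811.11904.
- Bedrossian, J. and Liss, K. (2021), Quantitative spectral gaps for hypoelliptic stochastic differential equations with small noise, Probab. Math. Phys. **2**, 477–532.
- Franke, B. and Sheu, S.-J. (2024), A generic approach to homogenization of a diffusion driven by growing incompressible drift, arXiv:2405.08369.
- Feng, Y., Li, L., Liu, J.-G. and Xu, X. (2026), Accelerating sampling via asymptotic relaxation enhancing flows, arXiv:2604.23981.
- Sznitman, A.-S. and Widmayer, K. (2026), On large drift enhancement for the relaxation time of averages, arXiv:2610.12425.

**Relaxation enhancement.** Constantin, Kiselev, Ryzhik and Zlatoš showed that $\|T_t^{(c)}\|_0\to0$ exactly when $\rho_*=\infty$, and Wei gave a resolvent proof. Feng, Li, Liu and Xu carried the limit formula to confining potentials on $\mathbf R^d$. They obtained decay at every rate below $\rho_*$ with prefactor $e^{\pi/2}$. Sznitman and Widmayer found the corresponding criterion for time averages.

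These results assume that the symmetric part has discrete spectrum. Theorem 1.1 drops that assumption, finds the exact limit of the norm, and lowers the prefactor to $1+o(1)$.

**Eigenvalues and resolvents.** Berestycki, Hamel and Nadirashvili treated the principal Dirichlet eigenvalue. Franke and Sheu proved strong convergence of the resolvent at a fixed spectral parameter. Both results involve only $\mu=0$. Theorem 1.2 treats all frequencies and the higher eigenvalues, in operator norm.

**Degenerate noise.** Bedrossian and Liss obtained spectral gap bounds of the optimal order for a class of hypoelliptic equations with small noise. Our concern is the limiting constant.

### Approach

Section 2 proves Theorem 1.2. Section 3 proves Theorem 1.1, beginning with the lower bound for $\rho(c)$. That step uses a time cutoff and Plancherel's theorem, as in Wei's paper and the work of Helffer and Sjöstrand on which it builds. The quasimode argument that follows adapts the resolvent calculation in Sheu's lecture.

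For the upper bound in (b) we make the diffusivity complex. The tools are classical: subharmonicity of the spectral radius (Vesentini, 1968) and the half-plane theory of Ahlfors and Heins (1949), where exceptional sets of finite logarithmic measure already appear.

Section 4 proves Theorem 1.3 with the defect measures of Gérard and Tartar. Their propagation along a flow is familiar from Lebeau's work on damped waves (1996), where the decay rate is also the minimum of a spectral term and a high frequency term.

## 2. Resolvent

Define $A:H^1\to H^{-1}$ by $\langle Af,g\rangle=\mathcal E(f,g)$. Let $W=\{f\in H^1:bf\in H^{-1}\}$, with its graph norm.

**Lemma 2.1.** $C_c^\infty$ is dense in $H^1$ and in $W$. Consequently $H^{-1}$ is the dual of $H^1$, and

$$\langle bf,g\rangle=-\langle f,bg\rangle,\qquad f,g\in W. \tag{2.1}$$

*Proof.* We use Friedrichs' lemma. If $J_\epsilon$ is a mollifier in a chart, $Y$ is a smooth vector field, and $h\in L^2$ has compact support in the chart, then $[Y,J_\epsilon]h\to0$ in $L^2$.

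For $f\in H^1$, (A2) gives $\chi_kf\to f$ in $H^1$. A partition of unity reduces us to $f$ compactly supported in a chart, and then $J_\epsilon f\to f$ in $H^1$. This proves density in $H^1$.

For $f\in W$, we have $b(\chi_kf)=\chi_kbf+(b\chi_k)f\to bf$ weakly in $H^{-1}$. A subspace has the same weak and strong closure, so we may again suppose that $f$ is compactly supported in a chart. By the Riesz representation theorem and a cutoff,

$$bf=h_0+\sum_j\sigma_jh_j,$$

where the $h_j\in L^2$ are compactly supported in that chart. Friedrichs' lemma applied to the $h_j$ gives $J_\epsilon bf\to bf$ in $H^{-1}$. Hence $bJ_\epsilon f=J_\epsilon bf+[b,J_\epsilon]f\to bf$ in $H^{-1}$.

Identity (2.1) follows from (A1) by density. ∎

Let $\operatorname{Re}z>0$ and $\operatorname{Re}\zeta>0$. By (2.1),

$$\operatorname{Re}\langle(z+\zeta A-b)f,f\rangle=\operatorname{Re}z\,\|f\|^2+\operatorname{Re}\zeta\,\mathcal E(f),\qquad f\in W .$$

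Thus $z+\zeta A-b:W\to H^{-1}$ is injective with closed range. If $u\in H^1$ annihilates the range, then $(\bar z+\bar\zeta A+b)u=0$ in distributions. So $u\in W$, and the same identity for $-b$ gives $u=0$. The map is therefore an isomorphism.

It follows that

$$G_\zeta=b-\zeta A,\qquad D(G_\zeta)=\{f\in W:(b-\zeta A)f\in L^2\},$$

generates a contraction semigroup on $L^2$, and that its resolvent is holomorphic in $\zeta$. The operator $e^{sG_\zeta}$ is the strong limit of the contractions $(1-sG_\zeta/n)^{-n}$, so it is holomorphic in $\zeta$ too. By (2.1) and maximality, $G_\zeta^*$ is obtained by replacing $(b,\zeta)$ with $(-b,\bar\zeta)$. Both operators annihilate constants, so $L_0^2$ is invariant.

We set $L^{(c)}=cG_{1/c}$ and $T_t^{(c)}=e^{tL^{(c)}}$. For compact $M$, the transition semigroup gives smooth solutions for smooth data, so it agrees with $T_t^{(c)}$.

The next lemma takes the place of compactness.

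**Lemma 2.2.** Let $(f_n)$ be an approximate eigensequence with $f_n\rightharpoonup f$ in $H^1$. Then $f\in H^1_\mu$ for some $\mu$. For every $0\le R<\Sigma$ and $p\in H^1$,

$$\liminf_n\big(\mathcal E(f_n-p)-R\|f_n-p\|^2\big)\ge\mathcal E(f-p)-R\|f-p\|^2 . \tag{2.2}$$

*Proof.* For $g\in C_c^\infty$ we have $\langle f_n,bg\rangle+i\omega_n\langle f_n,g\rangle\to0$. If $f\ne0$, choose $g$ with $\langle f,g\rangle\ne0$. This shows that $\omega_n$ has a finite limit $\mu$, and then $bf=i\mu f$.

Whether or not $f=0$, it follows that $r_n=f_n-f$ is a weakly null approximate eigensequence. We claim that

$$\liminf_n\big(\mathcal E(r_n)-R\|r_n\|^2\big)\ge0 .$$

Otherwise, along a subsequence, $\|r_n\|$ is bounded below and $\mathcal E(r_n/\|r_n\|)\le R$, contrary to $R<\Sigma$.

Now expand $f_n-p=(f-p)+r_n$. The cross terms tend to zero, which gives (2.2). ∎

The spaces $H^1_\mu$ are closed in $H^1$, and they are mutually orthogonal in $L^2$ by (2.1). Let $A_\mu$ be the self-adjoint operator associated with $\mathcal E|_{H^1_\mu}$, acting in the $L^2$ closure of $H^1_\mu$. Its eigenspaces are the $V_{\lambda,\mu}$.

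For $R<\Sigma$, the spectral projection of $\bigoplus_\mu A_\mu$ on $[0,R]$ has finite rank. Otherwise there would be an infinite orthonormal sequence of eigenfunctions of $b$ with energies at most $R$, forcing $\Sigma\le R$. This is the first assertion of Theorem 1.2.

Fix $R$ as in that theorem, and choose $R'\in(R,\Sigma)$ with $\mathcal S_{R'}=\mathcal S_R$. Let $\Pi=\sum_{\mathcal S_R}\Pi_{\lambda,\mu}$. Choose an orthonormal basis $\psi_1,\dots,\psi_N$ of its range with $\psi_k\in V_{\lambda_k,\mu_k}$. For $f\in H^1_\mu$, the spectral theorem gives

$$\Pi f\in H^1_\mu,\qquad\mathcal E(f-\Pi f,\Pi f)=0,\qquad\mathcal E(f-\Pi f)\ge R'\|f-\Pi f\|^2 . \tag{2.3}$$

Put $\xi_k(c)=-\lambda_k+ic\mu_k$ and

$$F_c(z)g=\sum_{k=1}^N\frac{\langle g,\psi_k\rangle}{z-\xi_k(c)}\psi_k,$$

$$\Omega_c=\{z:\ -R\le\operatorname{Re}z\le1,\ |z-\xi_k(c)|\ge r\text{ for all }k\}.$$

**Proposition 2.3.** Fix $r>0$. For large $c$, the set $\Omega_c$ lies in the resolvent set of $L^{(c)}$. Uniformly for $z\in\Omega_c$,

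$$\|(z-L^{(c)})^{-1}-F_c(z)\|\le\frac1{\operatorname{Re}z+R'}+o(1). \tag{2.4}$$

*Proof.* Let $c_n\to\infty$ and $z_n\in\Omega_{c_n}$. Suppose that $f_n$ and $g_n=(z_n-L^{(c_n)})f_n$ are bounded in $L^2$. We show that

$$\|f_n-F_{c_n}(z_n)g_n\|\le\frac{\|g_n\|}{\operatorname{Re}z_n+R'}+o(1). \tag{2.5}$$

In doing so we may pass to subsequences. We have

$$\operatorname{Re}z_n\|f_n\|^2+\mathcal E(f_n)=\operatorname{Re}\langle g_n,f_n\rangle, \tag{2.6}$$

$$(c_nb-i\operatorname{Im}z_n)f_n=(\operatorname{Re}z_n)f_n+Af_n-g_n .$$

The first identity bounds $f_n$ in $H^1$. The second, divided by $c_n$, shows that $(f_n)$ is an approximate eigensequence. So we may assume $f_n\rightharpoonup f\in H^1_\mu$.

For any $\psi\in H^1_{\mu'}$, (2.1) gives

$$(z_n-ic_n\mu')\langle f_n,\psi\rangle+\mathcal E(f_n,\psi)=\langle g_n,\psi\rangle . \tag{2.7}$$

If $f\ne0$, the choice $\psi=f$ shows that $z_n-ic_n\mu$ is bounded. The choice $\psi=\psi_k$ gives

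$$\langle f_n,\psi_k\rangle-\frac{\langle g_n,\psi_k\rangle}{z_n-\xi_k(c_n)}=\frac{\lambda_k\langle f_n,\psi_k\rangle-\mathcal E(f_n,\psi_k)}{z_n-\xi_k(c_n)} .$$

If $f=0$ or $\mu_k=\mu$, the numerator on the right tends to zero and the denominator has modulus at least $r$. Otherwise the numerator is bounded and the denominator tends to infinity. Hence

$$\Pi f_n-F_{c_n}(z_n)g_n\to0 . \tag{2.8}$$

Let $p=\Pi f$, so that $\Pi f_n\to p$. By (2.3), $\langle f_n,p\rangle\to\|p\|^2$ and $\mathcal E(f_n,p)\to\mathcal E(p)$. Subtract from (2.6) the real part of (2.7) with $\psi=p$. Since $z_n-ic_n\mu$ is bounded whenever $p\neq0$, we obtain

$$\operatorname{Re}\langle g_n,f_n-p\rangle=\operatorname{Re}z_n\|f_n-p\|^2+\mathcal E(f_n-p)+o(1).$$

By (2.2) with $R'$ and by (2.3), the right side is at least $(\operatorname{Re}z_n+R')\|f_n-p\|^2-o(1)$. As $\operatorname{Re}z_n+R'\ge R'-R>0$, it follows that

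$$\|f_n-p\|\le\frac{\|g_n\|}{\operatorname{Re}z_n+R'}+o(1).$$

With (2.8), this proves (2.5).

Since $\|F_c(z)\|\le1/r$ on $\Omega_c$, (2.5) excludes sequences with $\|f_n\|=1$ and $g_n\to0$. Thus $z-L^{(c)}$ is bounded below, uniformly for large $c$ and $z\in\Omega_c$.

Replacing $b$ by $-b$ leaves $\Sigma$ unchanged and conjugates $\Omega_c$. So the adjoint is bounded below too, and $z-L^{(c)}$ has a uniformly bounded inverse. Applying (2.5) to arbitrary unit vectors $g_n$ gives (2.4). ∎

**Proof of Theorem 1.2.** Take $r<1$ so small that $2r<R'-R$, that $r<R-\lambda_k$ for all $k$, and that distinct values of $\lambda_k$ differ by more than $2r$. For large $c$, the closed discs are disjoint and their boundaries lie in $\Omega_c$. Proposition 2.3 gives the inclusion in (a).

Integrate $(z-L^{(c)})^{-1}-F_c(z)$ around one circle, first alone and then multiplied by $z+\lambda-ic\mu$. By (2.4),

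$$\|\Pi^{(c)}_{\lambda,\mu}-\Pi_{\lambda,\mu}\|\le\frac r{R'-R}+o(1),\qquad\|(L^{(c)}+\lambda-ic\mu)\Pi^{(c)}_{\lambda,\mu}\|\le\frac{r^2}{R'-R}+o(1).$$

Proposition 2.3 also holds for each smaller radius, which yields the same Riesz projection for large $c$. This proves (b). Projections at distance less than one have equal rank, which completes (a).

Let $Q_c=I-\sum\Pi^{(c)}_{\lambda,\mu}$. Then $Q_c\to I-\Pi$ in norm, and $F_c(z)(I-\Pi)=0$. So (2.4) gives

$$\|(z-L^{(c)})^{-1}Q_c\|\le\frac1{\operatorname{Re}z+R'}+o(1),\qquad z\in\Omega_c .$$

The operator on the left extends holomorphically to the discs. On the range of $Q_c$ it is the resolvent of the restriction of $L^{(c)}$. By the maximum principle, its norm on the imaginary axis is at most $(R'-2r)^{-1}+o(1)$, which is below $1/R$ for large $c$.

We now use Theorem 1.3 of Wei (2018). It states that if $G$ generates a contraction semigroup on a Hilbert space, and $\|(G-i\omega)f\|\ge R\|f\|$ for all real $\omega$ and all $f\in D(G)$, then $\|e^{tG}\|\le e^{\pi/2-Rt}$. Apply it on the range of $Q_c$. Since $e^{\pi/2}<5$ and $\|Q_c\|\le1+o(1)$, we get (c). ∎

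## 3. Semigroup

**Lemma 3.1.** For $0\le\rho<\rho_\infty$ there is a constant $K$ such that

$$\rho\|f\|^2\le\mathcal E(f)+K\|(b-i\omega)f\|_{-1}^2,\qquad f\in W\cap L_0^2,\ \omega\in\mathbf R . \tag{3.1}$$

*Proof.* If not, there is an approximate eigensequence of unit vectors in $L^2_0$ with $\mathcal E(f_n)\le\rho$. Pass to a weak limit $f$, which lies in some $H^1_\mu\cap L^2_0$. For $\rho<R<\rho_\infty$, (2.2) with $p=0$ gives

$$\rho-R\ge\mathcal E(f)-R\|f\|^2\ge0,$$

a contradiction. ∎

**Proof of Theorem 1.1(a).** *Upper bound for the norm.* This is trivial if $\rho_\infty=0$. Otherwise fix $0\le\rho<\rho_\infty$, $t>0$ and $0<h<t/2$. Let $\theta$ vanish outside $[0,t]$, equal $1$ on $[h,t-h]$, and be linear on the two remaining intervals. Put $\eta(s)=e^{\rho s}\theta(s)$.

Take a unit vector $f\in D(L^{(c)})\cap L_0^2$, and set $u(s)=T_s^{(c)}f$ and $y(s)=\|u(s)\|^2$. Then $u$ is continuous in $W$ and $y'=-2\mathcal E(u)$. Moreover,

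$$(cb-\partial_s)(\eta u)=\eta Au-\eta'u .$$

The squared $H^{-1}$ norm of the right side is at most $\eta^2\mathcal E(u)+\eta'^2y$. Its integral is bounded by a constant $C_\eta$, because $y\le1$ and $\int\mathcal E(u)\,ds\le1/2$.

Apply (3.1) to the Fourier transform of $\eta u$ at frequency $\tau$, with $\omega=\tau/c$, and integrate in $\tau$. Plancherel's theorem gives

$$\rho\int\eta^2y\le\int\eta^2\mathcal E(u)+\frac{KC_\eta}{c^2}=\int\eta\eta'y+\frac{KC_\eta}{c^2}.$$

Now $\eta\eta'=\rho\eta^2+e^{2\rho s}\theta\theta'$, and $y$ is nonincreasing. Therefore

$$0\le\frac12e^{2\rho h}-\frac12e^{2\rho(t-h)}y(t)+\frac{KC_\eta}{c^2}.$$

Take the supremum over $f$. Letting $c\to\infty$, then $h\to0$, and then $\rho\uparrow\rho_\infty$ gives $\limsup\|T_t^{(c)}\|_0\le e^{-\rho_\infty t}$.

In particular, for fixed $\tau>0$ and $0\le\rho<\rho_\infty$, we have $\|T^{(c)}_\tau\|_0\le e^{-\rho\tau}$ for large $c$. The semigroup property then gives

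$$\|T_t^{(c)}\|_0\le e^{\rho\tau}e^{-\rho t},\qquad t\ge0 .$$

Since $\tau$ is arbitrary, this proves the second assertion of (a). It also proves

$$\liminf_{c\to\infty}\rho(c)\ge\rho_\infty . \tag{3.2}$$

*Lower bound for the norm.* Assume $\rho_\infty<\infty$, put $\kappa=1+\rho_\infty$, and let $c_n\to\infty$. There are unit vectors $g_n\in W\cap L_0^2$ and real numbers $\omega_n$ with

$$\limsup\|g_n\|_1^2\le\kappa,\qquad c_n\|(b-i\omega_n)g_n\|_{-1}\to0 .$$

If $\rho_\infty=\rho_*$, this follows from (1.2). If $\rho_\infty=\Sigma$, take sufficiently late terms of nearly optimal sequences, subtract their means, and normalize. Subtracting the means is harmless. They tend to zero by weak convergence, and so do their products with the frequencies, by (2.1) with $g=1$.

Let $f_n=(1+ic_n\omega_n-L^{(c_n)})^{-1}g_n$, so that

$$f_n+Af_n-c_n(b-i\omega_n)f_n=g_n .$$

Pairing with $f_n$ and with $g_n$ gives

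$$\|f_n\|_1^2\le\|f_n\|\le1,\qquad\langle f_n,g_n\rangle+\mathcal E(f_n,g_n)\to1 .$$

The equation also gives $\|(b-i\omega_n)f_n\|_{-1}\le2/c_n$. By Lemma 3.1, or trivially if $\rho_\infty=0$,

$$\kappa\|f_n\|^2\le\|f_n\|_1^2+o(1)\le\|f_n\|+o(1).$$

Hence $\limsup\|f_n\|_1^2\le1/\kappa$, and

$$\limsup\|\kappa f_n-g_n\|_1^2\le\kappa-2\kappa+\kappa=0 .$$

With $z_n=-\rho_\infty+ic_n\omega_n$, we conclude that $(L^{(c_n)}-z_n)f_n=\kappa f_n-g_n\to0$ and $\|f_n\|\to1/\kappa$. Duhamel's formula gives

$$\|T_t^{(c_n)}f_n-e^{tz_n}f_n\|\le t\|\kappa f_n-g_n\|\to0 .$$

Thus $\liminf\|T_t^{(c_n)}\|_0\ge e^{-\rho_\infty t}$. ∎

Part (a) concerns fixed times, whereas $\rho(c)$ is defined by letting $t\to\infty$ first. The next lemma allows us to exchange the limits. For a nonnegative function $u$ on $\{\operatorname{Re}\zeta>0\}$, put

$$\ell(u)=\sup_{r>0}\frac2{\pi r}\int_{-\pi/2}^{\pi/2}u(re^{i\theta})\cos\theta\,d\theta .$$

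**Lemma 3.2.** Let $u\ge0$ be superharmonic in the right half-plane. Then

$$\ell(u)\le\liminf_{\epsilon\downarrow0}\frac{u(\epsilon)}\epsilon .$$

If $\ell(u)<\infty$, then

$$\int_0^\infty\Big(\frac{u(\epsilon)}\epsilon-\ell(u)\Big)_+\frac{d\epsilon}\epsilon\le\ell(u).$$

*Proof.* By the Riesz and Herglotz representation theorems, there are $a\ge0$ and positive measures $\alpha$ on $\mathbf R$ and $\beta$ on the half-plane with

$$u(\zeta)=a\operatorname{Re}\zeta+\int\frac{\operatorname{Re}\zeta}{|\zeta-iy|^2}\,d\alpha(y)+\int g(\zeta,w)\,d\beta(w),\qquad g(\zeta,w)=\log\Big|\frac{\zeta+\bar w}{\zeta-w}\Big| .$$

The kernels are odd under reflection in the imaginary axis. Expanding them in powers of $\zeta$ or $1/\zeta$ and taking the coefficient of $\cos\theta$, we find that the mean in the definition of $\ell(u)$ equals

$$a+\int\frac{d\alpha(y)}{\max(r,|y|)^2}+\int\frac{2\operatorname{Re}w}{\max(r,|w|)^2}\,d\beta(w).$$

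Therefore

$$\ell(u)=a+\int\frac{d\alpha(y)}{y^2}+\int\frac{2\operatorname{Re}w}{|w|^2}\,d\beta(w). \tag{3.3}$$

Since $g(\epsilon,w)/\epsilon\to2\operatorname{Re}w/|w|^2$, Fatou's lemma gives the first assertion.

Let $k(s)=\frac1{2s}\log\big|\frac{1+s}{1-s}\big|$. The convexity of $\operatorname{artanh}$ on $[0,1)$ gives

$$g(\epsilon,w)=\operatorname{artanh}\frac{2\epsilon\operatorname{Re}w}{\epsilon^2+|w|^2}\le\frac{\operatorname{Re}w}{|w|}\operatorname{artanh}\frac{2\epsilon|w|}{\epsilon^2+|w|^2}=\epsilon\,\frac{2\operatorname{Re}w}{|w|^2}\,k\Big(\frac\epsilon{|w|}\Big).$$

Consequently

$$\frac{u(\epsilon)}\epsilon-\ell(u)\le\int\frac{2\operatorname{Re}w}{|w|^2}\Big(k\Big(\frac\epsilon{|w|}\Big)-1\Big)_+d\beta(w). \tag{3.4}$$

We have $k\ge1$ on $(0,1)$, and

$$\int_0^1(k-1)\frac{ds}s=\sum_{n\ge1}\frac1{2n(2n+1)}=1-\log2,\qquad\int_1^\infty k\,\frac{ds}s=\int_0^1\operatorname{artanh}x\,dx=\log2 .$$

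So $\int_0^\infty(k-1)_+\,ds/s\le1$. Integrate (3.4) against $d\epsilon/\epsilon$ and use (3.3). ∎

**Proof of Theorem 1.1(b).** By (3.2), we may assume $\rho_\infty<\infty$. For $s>0$ define

$$u_s(\zeta)=-\frac1s\log\|e^{sG_\zeta}\|_0 .$$

The logarithm of the norm of a holomorphic operator function is subharmonic. So $u_s$ is nonnegative, and it is superharmonic or identically infinite.

Let $c\ge s$ and $n=\lfloor c/s\rfloor$. Then $\|T^{(c)}_{s/c}\|_0^n\ge\|T_1^{(c)}\|_0$, and part (a) gives

$$c\,u_s(1/c)\le-\frac c{sn}\log\|T_1^{(c)}\|_0\longrightarrow\rho_\infty\qquad(c\to\infty).$$

Thus $u_s$ is superharmonic, and $\ell(u_s)\le\rho_\infty$ by Lemma 3.2.

Since $u_{2s}\ge u_s$, the functions $u_{2^n}$ increase to a limit $u$. By monotone convergence on each semicircle, $\ell(u)\le\rho_\infty$. In particular $u$ is not identically infinite, so it is superharmonic. Also $\rho(c)=c\,u(1/c)$. Lemma 3.2 now gives (1.4).

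Choose $1\le c_n\uparrow\infty$ so that the part of the integral (1.4) over $[c_n,\infty)$ is at most $4^{-n}$. Put

$$Z=\bigcup_{n\ge1}\{c\ge c_n:\ \rho(c)>\rho_\infty+2^{-n}\}.$$

Then $\int_Zdc/c\le1$, and $\limsup\rho(c)\le\rho_\infty$ outside $Z$. Together with (3.2), this proves (b). ∎

**Proof of Theorem 1.1(c).** If $\rho_*=\Sigma=\infty$, use (3.2). Otherwise $\rho_*<\Sigma$. The number $\rho_*$ is the bottom of the spectrum of $\bigoplus A_\mu$ on functions of mean zero. It lies below $\Sigma$, so it is an eigenvalue.

Apply Theorem 1.2 with $\rho_*<R<\Sigma$. Passing from $L^2$ to $L_0^2$ removes one copy of the eigenvalue $0$. By Theorem 1.2(a), the spectral gap tends to $\rho_*$. By Theorem 1.2(c), it equals $\rho(c)$ for large $c$. ∎

Sheu's lecture also asks for a prefactor at the exact rate $\rho(c)$. We can give it when the lowest level is simple at each frequency.

**Proposition 3.3.** Suppose that $0<\rho_*<\Sigma$ and that $\dim V_{\rho_*,\mu}\le1$ for every $\mu$. Then

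$$K_c=\sup_{t\ge0}e^{\rho(c)t}\|T_t^{(c)}\|_0\to1 .$$

*Proof.* Choose $R$ slightly above $\rho_*$. On $L_0^2$, Theorem 1.2 expresses $T_t^{(c)}$ as $\sum_\mu e^{z_\mu t}\Pi^{(c)}_{\rho_*,\mu}$ plus a remainder of norm at most $5e^{-Rt}$. Here $\operatorname{Re}z_\mu\le-\rho(c)$. The projections converge to mutually orthogonal ones, so, uniformly in $t$,

$$e^{\rho(c)t}\|T_t^{(c)}\|_0\le1+o(1)+5e^{-(R-\rho(c))t}.$$

This handles large $t$. On a bounded time interval, use $\rho(c)\to\rho_*$ and the second assertion of Theorem 1.1(a), with $\rho$ close to $\rho_*$. ∎

## 4. Brackets

We first justify the remark after Theorem 1.3. Up to sign, $\operatorname{ad}_b^k\sigma_j$ is the $k$-th derivative of $(\phi_t)_*\sigma_j$ at $t=0$. Differentiating brackets of transported fields in their time parameters shows that the parabolic Hörmander condition at $x$ implies the spanning condition in (H) at $x$. The Lie algebra in (H) is invariant under $(\phi_t)_*$, so the spanning condition extends to the whole orbit of $x$.

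**Proposition 4.1.** Assume (H), with $M$ not necessarily compact. Then every weakly null approximate eigensequence tends to zero in $L^2_{\rm loc}$.

*Proof.* By Lemma 2.1, we may assume $f_n\in C_c^\infty$. We use the theorem of Gérard (Microlocal defect measures, Comm. Partial Differential Equations **16**, 1991) and Tartar (Proc. Roy. Soc. Edinburgh A **115**, 1990). It gives a subsequence and a positive Radon measure $\nu$ on the cosphere bundle $S^*M$ such that

$$\langle Pf_n,f_n\rangle\to\int p\,d\nu$$

for every classical pseudodifferential operator $P$ of order zero with compactly supported kernel and principal symbol $p$. It suffices to show that $\nu=0$.

For a vector field $Y$, let $h_Y(x,\xi)=\xi(Y(x))$, and let $\widehat Y$ be the Hamiltonian field of $h_Y$. It generates the cotangent lift of the flow of $Y$. The commutator $[Y,P]$ has order zero and principal symbol $\widehat Yp$, and $\widehat Yh_{Y'}=h_{[Y,Y']}$. Since $[\sigma_j,P]$ and $[\sigma_j,P^*]$ are bounded on $L^2$, both $P$ and $P^*$ are bounded on $H^1$.

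Fix a Riemannian metric. Let $\mathcal N$ be the linear space of smooth vector fields $Y$ for which $h_Y$ vanishes on $\operatorname{supp}\nu$.

*Step 1: $\sigma_j\in\mathcal N$.* Let $\varphi\in C_c^\infty(S^*M)$. Take $Q$ of order $-1$, with compactly supported kernel and principal symbol $\varphi/|\xi|$. This operator is compact, and $\sigma_jf_n\rightharpoonup0$. Thus $\langle Q\sigma_jf_n,f_n\rangle\to0$, which gives $\int\varphi\,h_{\sigma_j}|\xi|^{-1}d\nu=0$ for every $\varphi$.

*Step 2: $(\phi_t)_*\mathcal N=\mathcal N$.* Put $e_n=(b-i\omega_n)f_n$. Since $[b,P]=[b-i\omega_n,P]$,

$$\langle[b,P]f_n,f_n\rangle=-\langle Pf_n,e_n\rangle-\langle e_n,P^*f_n\rangle .$$

The right side is $O(\|e_n\|_{-1})$, whatever the size of $\omega_n$. Hence $\int\widehat b\,p\,d\nu=0$ for all $p\in C_c^\infty(S^*M)$. So $\nu$, and with it $\operatorname{supp}\nu$, is invariant under the lifted flow.

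*Step 3: $[\sigma_j,\mathcal N]\subset\mathcal N$.* Let $Y\in\mathcal N$, and take $P$ with principal symbol $p=\varphi h_Y/|\xi|$. Since $p$ vanishes on $\operatorname{supp}\nu$, both $Pf_n$ and $P^*f_n$ tend to zero in $L^2$. They are supported in a fixed compact set, on which $\sigma_jf_n$ and $\sigma_j^*f_n$ are bounded in $L^2$. Therefore

$$\langle[\sigma_j,P]f_n,f_n\rangle=\langle Pf_n,\sigma_j^*f_n\rangle-\langle\sigma_jf_n,P^*f_n\rangle\to0 .$$

On $\operatorname{supp}\nu$ we have $\widehat\sigma_jp=\varphi h_{[\sigma_j,Y]}/|\xi|$. Its integral vanishes for every $\varphi$, so $[\sigma_j,Y]\in\mathcal N$.

By Steps 1 and 2, $\mathcal N$ contains every $(\phi_t)_*\sigma_j$. By Steps 2 and 3, for $Y\in\mathcal N$,

$$[(\phi_t)_*\sigma_j,Y]=(\phi_t)_*[\sigma_j,(\phi_{-t})_*Y]\in\mathcal N .$$

So $\mathcal N$ contains the Lie algebra in (H). No nonzero covector annihilates that algebra, and therefore $\operatorname{supp}\nu$ is empty. ∎

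**Proof of Theorem 1.3.** For compact $M$, Proposition 4.1 shows that no sequence is admissible in the definition of $\Sigma$. Thus $\Sigma=\infty$, and Theorems 1.1(c) and 1.2 apply. ∎

## 5. Examples

### Example 1: localized diffusivity

Let $M$ be a compact Riemannian manifold of dimension at least two, with normalized volume $m$. Let $a\ge0$ be smooth and $b$ divergence free, and consider

$$L^{(c)}=\tfrac12\operatorname{div}(a^2\nabla\,\cdot\,)+cb .$$

This is (1.1) with $\sigma_j=ae_j$, where the fields $e_j$ satisfy $\sum|e_jf|^2=|\nabla f|^2$. There are exactly two cases.

- If every orbit of $b$ meets $\{a>0\}$, then $\rho(c)\to\rho_*$.
- Otherwise $\Sigma=0$, and $\rho(c)=0$ for every $c$.

The first case follows from Theorem 1.3.

For the second, suppose that $a$ vanishes on the orbit of $x_0$. Let $g\ge0$ be a bump function of width $\epsilon$ at $x_0$, with $\|g\|=1$. Let $w\ge0$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. For $S\ge1$ set

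$$F=\int w(s/S)\,g\circ\phi_s\,ds .$$

By positivity and the invariance of $m$,

$$\|bF\|\le\frac{\|w'\|_\infty}S\Big\|\int_{-S}^Sg\circ\phi_s\,ds\Big\|\le\frac{2\|w'\|_\infty}S\|F\| .$$

Since $\|g\circ\phi_s-g\|\le C|s|/\epsilon$, we have $\|F\|\ge\langle F,g\rangle\ge\epsilon/C'$ for small $\epsilon$.

For fixed $S$, the support of $F$ lies within $O(\epsilon)$ of an orbit segment. There $a=O(\epsilon^2)$ and $\nabla a=O(\epsilon)$, because $a\ge0$. Hence $\|AF\|\le C_S\epsilon^2$.

Letting $\epsilon\to0$ and then $S\to\infty$, we obtain unit vectors $F_n$ with

$$\|bF_n\|\to0,\qquad\|AF_n\|\to0,\qquad m(\operatorname{supp}F_n)\to0 . \tag{5.1}$$

Thus $\Sigma=0$. After subtracting the means, we see that $0$ is in the spectrum of $L^{(c)}$ on $L_0^2$, so $\rho(c)=0$.

### Example 2: a positive threshold

Let $N$ be the unit tangent bundle of a closed connected hyperbolic surface. Let $b$ generate its geodesic flow, and let $\Gamma$ be a closed orbit. On $M=N\times\mathbf T$, where $\mathbf T=\mathbf R/\mathbf Z$, consider

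$$L^{(c)}=\tfrac12\partial_y^2+\tfrac12\operatorname{div}_x(a^2\nabla_x\,\cdot\,)+cb .$$

Here $a(x,y)\ge0$ is smooth and vanishes exactly on $\Gamma\times[0,l]$, with $0<l<1$. The operator is elliptic outside a set of codimension two. We claim that

$$\rho_*=2\pi^2,\qquad\Sigma=\frac{\pi^2}{2l^2}.$$

The geodesic flow is mixing, so the eigenfunctions of $b$ on $M$ depend only on $y$. This gives the value of $\rho_*$.

The construction (5.1) along $\Gamma$ works for $a(\cdot,y)$, uniformly in $y\in[0,l]$. For a unit vector $\varphi\in C_c^\infty(0,l)$, the functions $F_n(x)\varphi(y)$ form a weakly null approximate eigensequence. Their energies tend to $\frac12\int|\varphi'|^2$. Hence $\Sigma\le\pi^2/(2l^2)$.

Conversely, let $(f_n)$ be admissible for $\Sigma$, and let $l<l'<1$. Take a smooth $\theta(y)$ with $0\le\theta\le1$, equal to $1$ near $[0,l]$ and supported in an interval of length $l'$. Rellich's theorem gives $(1-\theta)f_n\to0$ and $\theta'f_n\to0$ in $L^2$. The Dirichlet Poincaré inequality in $y$, applied to $\theta f_n$, then gives $\liminf\mathcal E(f_n)\ge\pi^2/(2l'^2)$. This proves the claim.

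For $l<1/2$ we obtain $\rho(c)\to2\pi^2$. For $l>1/2$,

$$0<\liminf_{c\to\infty}\rho(c)=\frac{\pi^2}{2l^2}<\rho_* .$$

So both terms in (1.3) are needed.

### Example 3: a noncompact kinetic equation

Let $U$ be smooth on $\mathbf R^d$, with $x\cdot\nabla U\ge\delta|x|$ for some $\delta>0$ and all large $|x|$. On $\mathbf R^d\times\mathbf R^d$ put

$$E=U(x)+\tfrac12|v|^2,\qquad dm\propto e^{-E}dx\,dv,\qquad b=v\cdot\nabla_x-\nabla U\cdot\nabla_v,\qquad\sigma_j=\sqrt2\,\partial_{v_j}.$$

Then $\gamma L^{(1/\gamma)}$ is the kinetic Langevin operator with friction $\gamma$. Cutoffs of the form $\chi(E/k)$ give (A2), and $[b,\partial_{v_j}]=-\partial_{x_j}$ gives (H).

We show that $\Sigma=\infty$. By Proposition 4.1, it is enough to prove that $|f_n|^2m$ is tight for each approximate eigensequence in $C_c^\infty$. Gaussian integration by parts gives $\||v|f_n\|\le C\|f_n\|_1$, which controls large $v$.

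For large $x$, take a smooth $\theta$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put

$$w(x)=\theta(|x|/S)\frac x{|x|},\qquad h=\arctan(v\cdot w).$$

Both $h$ and $\nabla_vh$ are bounded, so

$$\int(bh)|f_n|^2dm=-2\operatorname{Re}\langle(b-i\omega_n)f_n,hf_n\rangle\to0 .$$

On the other hand,

$$bh=\frac{v\cdot(Dw)v-w\cdot\nabla U}{1+(v\cdot w)^2},\qquad|Dw|\le\frac CS .$$

For large $S$ it follows that

$$\limsup_n\int_{|x|\ge2S}\frac{|f_n|^2}{1+|v|^2}\,dm\le\frac{C'}{\delta S}.$$

This proves tightness. Hence the spectral gap divided by $\gamma$ tends to $\rho_*$ as $\gamma\to0$.

For an explicit case, let $d=1$ and $U=x^p$, with $p\ge4$ even. The orbit of energy $E$ has period proportional to $E^{1/p-1/2}$. By Fourier expansion along the orbits, an eigenfunction with $\mu\ne0$ is carried by countably many orbits, so it vanishes. The elements of $H^1_\mu$ with $\mu=0$ are functions of $E$.

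Under $m$, the variable $E$ has the Gamma law with parameter $\alpha=\frac12+\frac1p$, and the conditional mean of $v^2$ given $E$ is $E/\alpha$. Hence, for a polynomial $g$, the conditional mean of $A(g(E))$ is

$$-\frac1\alpha\big(Eg''+(\alpha-E)g'\big).$$

This is Kramers' classical energy diffusion operator. The Laguerre polynomials form a complete system of eigenfunctions, with eigenvalues $k/\alpha$. By Theorem 1.2, the spectrum of $L^{(c)}$ in each strip converges to the simple eigenvalues

$$-\frac{2pk}{p+2},\qquad k=0,1,2,\dots$$

For the quartic oscillator, the spectral gap is therefore $(\frac43+o(1))\gamma$.

## 6. Concluding Remark

The following questions are not settled here.

- When $\Sigma\le\rho_*$ and $\Sigma<\infty$, we have proved convergence of $\rho(c)$ only outside the set $Z$. Is there a smooth example in which $Z$ cannot be omitted?
- In the same regime, must the spectral gap have the same limit as the decay rate?
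- When (H) fails, can $\Sigma$ be computed in general from the lifted vector fields on $S^*M$?
- Does the constant $K_c$ of Proposition 3.3 stay bounded when some $V_{\rho_*,\mu}$ has dimension greater than one?
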